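# Sharp Limits of Best-Response Methods for Distributionally Robust LQG with Kullback-Leibler Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust LQG controllers can be computed by letting the controller and an adversary respond to each other, at the price of one classical LQG design per step. We ask how many steps are needed when the noise terms are independent, have zero mean, and lie in Kullback-Leibler balls of radius at most $\rho$ around Gaussians. The answer is governed by $\kappa=1+2r$, where $r>0$ solves $r-\ln(1+r)=\rho$. Alternating best response with any constant step below $2/\kappa$ converges globally, at a linear rate independent of the plant, the horizon and the nominal covariances. Any step above $2/\kappa$ is unstable on a two-state plant. The critical radius for undamped best response is therefore $\frac12-\ln\frac32$. We then consider all deterministic methods that access a time-varying plant through LQG designs and cost evaluations. After $k$ designs, their worst-case relative error is at least of order $q^{2k}/k^4$, where $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Best response with momentum attains the rate $q^2$ on nondegenerate instances, after a start-up phase that is logarithmic in the nondegeneracy parameter.

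## I. Introduction

The Linear Quadratic Gaussian (LQG) controller is optimal for one noise model. Its distributionally robust counterpart (DR-LQG) minimizes the worst expected cost over a set of models. Fochesato, Falconi, Zorzi, Ferrante and Lygeros [1] place a Kullback-Leibler (KL) ball around each noise term and show that a linear policy and a Gaussian law form a saddle point. They compute it with a continuous-time best-response flow, along which the duality gap decays as $e^{-\lambda}$ in the flow time $\lambda$.

That rate does not depend on the problem data, but flow time does not measure work. Each evaluation of the vector field requires an LQG design, and the guarantee does not say how long a step can be taken between designs. We study how much of the guarantee survives when designs are counted, and how far any other use of the same best responses could improve it.

We first determine the exact worst-case curvature of the game. It is a number $\kappa$ that depends only on the largest radius (Theorem 1). This gives a plant-independent linear rate for a damped iteration, together with sharp thresholds for the step size and for the radius (Theorem 3 and Proposition 4). Next, we construct time-varying plants on which no deterministic method based on LQG designs and cost evaluations beats the rate $q^2$ per round, even with several designs per round (Theorem 6). A momentum scheme attains this rate under a nondegeneracy condition (Theorem 5). For instances that are not too degenerate, this fixes the number of designs including its leading constant (Corollary 7).

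*Literature review.* The flow in [1] is an instance of the dynamics of Hofbauer and Sorin [2]. Taşkesen et al. solve DR-LQG by the Frank-Wolfe method, for Wasserstein balls [3] and for general divergences including KL [4], with a sublinear rate. For stationary Wasserstein sets, Schöbi et al. [5] prove convergence of best response with vanishing steps and note that undamped updates can fail. Linear rates with data-dependent constants are known for Wasserstein estimation [6]. Nylöf et al. [7] point out that this analysis extends to control with a single Wasserstein ball. Kaiser and Sutter [8] study Frank-Wolfe with estimated ambiguity sets. To our knowledge, these works contain no plant-independent discrete-time rate, no critical radius and no lower bound for the KL problem.

Our damped iteration is a matrix form of iteratively reweighted least squares. Its threshold is analogous to the loss of convergence of that method at $p=3$ in $\ell_p$ regression [9]. The momentum step is Polyak's [10]. The lower bound uses the resisting oracle of Nemirovski and Yudin [11] and the tridiagonal chain in [12]. Those lower bounds do not apply directly, because one LQG design minimizes exactly over all policies, in a metric chosen by the method. We use causality to limit what a design reveals.

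*Outline.* Sections II and III give the background and the problem. Section IV bounds the curvature, Section V analyzes two algorithms, and Section VI gives the lower bound. Section VII evaluates the constants and Section VIII concludes. The proofs are in the appendices.

## II. Preliminaries

*Notation.* The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\mathbb 1[\cdot]$ is an indicator. The number $\rho>0$ is fixed. The symbols $c_\rho,C_\rho$ denote positive constants that depend only on $\rho$ and may change from line to line.

*Relative entropy ambiguity sets.* Let $\varphi(x)=x-\ln(1+x)$ for $x>-1$. The KL divergence of $\mathcal N(0,\Sigma)$ from $\mathcal N(0,I)$ is $\frac12\operatorname{Tr}\varphi(\Sigma-I)$. Define $r>0$, $\kappa$ and $q$ by

$$
\varphi(r)=\rho,\qquad \kappa=1+2r,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{1}
$$

Then $\kappa\to1$ as $\rho\to0$, and $\kappa\sim2\rho$ as $\rho\to\infty$. Strict convexity gives $\varphi(2r)>2\rho$. Hence $\operatorname{Tr}\varphi(\Sigma-I)\le2\rho$ implies $\Sigma\preceq\kappa I$.

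## III. Problem setup

Consider the system

$$
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,
$$

with cost $\sum_{t=0}^{T-1}(x_t^\top Qx_t+u_t^\top Ru_t)+x_T^\top Q_Tx_T$, where $Q,Q_T\succeq0$ and $R\succ0$. Time-varying data are allowed, as in [1, footnote 1] and [4].

The noise terms $x_0,w_0,\dots,w_{T-1},v_0,\dots,v_{T-1}$ are independent and have zero mean. The law of the $i$-th term has KL divergence at most $\rho_i\in[0,\rho]$ from $\mathcal N(0,\hat\Sigma_i)$, where $\hat\Sigma_i\succ0$. We write this term as $\hat\Sigma_i^{1/2}\zeta_i$ and let $\Sigma_i$ be the covariance of $\zeta_i$. The nominal model is thus $\Sigma=I$.

By [1, Theorem 4], it suffices to consider Gaussian laws and policies $\mathbf u=U\boldsymbol\eta$. Here $U$ is block lower triangular, and the purified output $\boldsymbol\eta$ is the output that zero input would produce. The cost equals $\|\sum_iM_i(U)\zeta_i\|^2$ for matrices $M_i(U)$ that are affine in $U$. With $F_i=M_i^\top M_i$, the game has payoff and adversary's set

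$$
\mathcal J(U,\Sigma)=\sum_i\operatorname{Tr}(F_i(U)\Sigma_i),\qquad
\mathcal G=\prod_i\{\Sigma_i\succ0:\operatorname{Tr}\varphi(\Sigma_i-I)\le2\rho_i\}.
$$

Set

$$
\mathcal A(U)=\max_{\Sigma\in\mathcal G}\mathcal J(U,\Sigma),\qquad
\mathcal C(\Sigma)=\min_U\mathcal J(U,\Sigma),\qquad
\mathcal V=\min_U\mathcal A(U).
$$

Let $N_i$ be the linear part of $M_i$, and define

$$
\langle D,D'\rangle_\Sigma=\sum_i\operatorname{Tr}\big(N_i(D)\Sigma_iN_i(D')^\top\big).
$$

This is an inner product on policies, because $R$ and the measurement noise covariances are positive definite. The controller's best response $\mathrm{BR}_1(\Sigma)$ is the LQG policy for $\Sigma$, and

$$
\mathcal J(U,\Sigma)=\mathcal C(\Sigma)+\|U-\mathrm{BR}_1(\Sigma)\|_\Sigma^2. \tag{2}
$$

The adversary's best response is [1, Section V]

$$
\mathrm{BR}_2(U)_i=(I-F_i(U)/\tau_i)^{-1}, \tag{3}
$$

where $\tau_i>\|F_i(U)\|$ makes the $i$-th constraint tight. If $F_i(U)=0$ or $\rho_i=0$, we take this block to be $I$. In all cases $I\preceq\mathrm{BR}_2(U)_i\preceq\kappa I$.

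We write $\mathcal T=\mathrm{BR}_1\circ\mathrm{BR}_2$. The duality gap

$$
\Phi(U)=\mathcal A(U)-\mathcal C(\mathrm{BR}_2(U))
$$

is a computable upper bound on $\mathcal A(U)-\mathcal V$. The flow of [1] is

$$
\dot U=\mathrm{BR}_1(\Sigma)-U,\qquad \dot\Sigma=\mathrm{BR}_2(U)-\Sigma. \tag{4}
$$

## IV. Theoretical analysis of the best responses

Suppose the adversary has responded to $U$ and the controller then moves to $U'$. Our first result bounds what the adversary gains by responding again.

**Theorem 1.** *For all policies $U,U'$ and $\Sigma=\mathrm{BR}_2(U)$,*

$$
0\le\mathcal A(U')-\mathcal J(U',\Sigma)\le(\kappa-1)\|U'-U\|_\Sigma^2. \tag{5}
$$

The bound is global, and Proposition 4 shows that its constant is optimal for every $\rho$. The extreme case arises when the adversary splits its budget equally between two directions. This is why (1) contains $\rho$ rather than $2\rho$.

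**Proposition 2.** *The function $\mathcal A$ has a unique minimizer $U^\star$. It forms a saddle point with $\Sigma^\star=\mathrm{BR}_2(U^\star)$. With $\|\cdot\|_\star=\|\cdot\|_{\Sigma^\star}$, every policy $U$ satisfies*

$$
\|U-U^\star\|_\star^2\le\mathcal A(U)-\mathcal V\le\kappa\|U-U^\star\|_\star^2,\qquad
\Phi(U)\le\kappa(\mathcal A(U)-\mathcal V). \tag{6}
$$

## V. Computational framework

### A. Damped best response

Consider the iteration

$$
U_{k+1}=U_k+h\,(\mathcal T(U_k)-U_k), \tag{7}
$$

which uses one LQG design per step. Let $\omega(h)=1-2h+\kappa h^2$.

**Theorem 3.** *If $0<h<2/\kappa$, then $0<\omega(h)<1$. For every instance and every $U_0$,*

$$
\mathcal A(U_k)-\mathcal V\le\omega(h)^k(\mathcal A(U_0)-\mathcal V).
$$

*If $h=1/\kappa$ and $U_0$ is the nominal LQG policy, then $\Phi(U_k)\le\kappa^2(1-1/\kappa)^k\,\mathcal V$.*

**Proposition 4.** *Take $T=1$, $A_0=B_0=C_0=Q_T=I_2$, $Q=0$, $R=\sigma^2I_2$, identity nominal covariances, and all radii equal to $\rho$.*

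1. *Any constant smaller than $\kappa-1$ in (5) fails for all sufficiently small $\sigma>0$.*
2. *If $h>2/\kappa$ and $\sigma>0$ is sufficiently small, the saddle point is linearly unstable for (7). It is also linearly unstable for the Euler discretization of (4) with step $h$.*

Undamped best response is the case $h=1$, and $\kappa=2$ corresponds to

$$
\rho_{\rm c}=\tfrac12-\ln\tfrac32\approx0.0945.
$$

For $\rho<\rho_{\rm c}$, undamped best response converges on every instance from every starting point. For $\rho>\rho_{\rm c}$, it is unstable on a two-state plant. The same threshold holds for simultaneous undamped updates, since they satisfy $U_{k+2}=\mathcal T(U_k)$.

### B. Best response with momentum

For $\gamma\in(0,1]$, call an instance *$\gamma$-regular* if $\mathcal V>0$ and

$$
\|F_i(U^\star)\|\ge\gamma\mathcal V\quad\text{whenever }\rho_i>0.
$$

In words, each ambiguous noise term has a direction that accounts for at least a fraction $\gamma$ of the optimal cost.

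**Theorem 5.** *Let the instance be $\gamma$-regular. Starting from the nominal LQG policy, run (7) with $h=1/\kappa$ for $\lceil\kappa\ln(C_\rho/\gamma^2)\rceil$ steps. Call the result $U_0=U_{-1}$, and continue with*

$$
U_{k+1}=U_k+(1-q)^2(\mathcal T(U_k)-U_k)+q^2(U_k-U_{k-1}). \tag{8}
$$

*Then $\Phi(U_k)\le C_\rho(k+1)^2q^{2k}\,\mathcal V$ for all $k\ge0$.*

## VI. A lower bound for deterministic methods

### A. Query model

A method is given the horizon, dimensions, cost matrices, nominal covariances and radii. It learns about $(A_t,B_t,C_t)$ through two kinds of query.

- A *design* submits any positive definite blocks $\Sigma$, not necessarily in $\mathcal G$, and returns $\mathrm{BR}_1(\Sigma)$.
- An *evaluation* submits any policy $U$ and returns all the matrices $F_i(U)$.

A *$(k,b)$-method* is a deterministic procedure with $k$ rounds. In each round it submits up to $b$ designs simultaneously. It may make adaptive evaluations at any time, up to an arbitrary total $n_{\rm e}$ that is fixed independently of the instance. It then outputs a policy $\hat U$. Its other computations are unrestricted.

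An evaluation determines $\mathcal A(U)$ and $\mathrm{BR}_2(U)$. A design followed by an evaluation determines $\mathcal C(\Sigma)$ and its gradient. The model therefore includes explicit integrators for (4), Frank-Wolfe and quasi-Newton methods for $\mathcal C$, and the schemes (7) and (8).

### B. The hard instance

Let $L=k+2$, $d=3kb+2$, $T=L(d+1)$ and $p=2kb+T(n_{\rm e}+1)+1$. For $1\le j\le L$, define the time window

$$
I_j=\{o_j,\dots,o_j+d-1\},\qquad o_j=(j-1)(d+1),
$$

and set $I_{L+1}=\emptyset$. For $1\le j<L$, let $t_j=(j+1)(d+1)-1$, the time just after $I_{j+1}$.

The hidden parameters are unit vectors $\nu^j=(\nu_t)_{t\in I_j}$ with zero sum, for $1\le j\le L$, and unit vectors $\mu_j\in\mathbb R^p$, for $1\le j<L$. Let $a_0=c_0/L$, where $c_0>0$ is a small constant depending only on $\rho$.

The state consists of scalars $\alpha,\beta,z^0,\dots,z^L$ and vectors $s^1,\dots,s^{L-1}\in\mathbb R^p$. The input is scalar. Omitting the additive noise, the dynamics are

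$$
\begin{aligned}
\alpha_{t+1}&=\beta_{t+1}=0,\\
z^0_{t+1}&=z^0_t+\mathbb 1[t\in I_1](1+a_0\nu_t)\beta_t,\\
z^j_{t+1}&=\mathbb 1[t\ge o_j]z^j_t+\mathbb 1[t\in I_j]\alpha_t+\mathbb 1[t\in I_{j+1}]\beta_t+\mathbb 1[t=t_j]u_t,\\
s^j_{t+1}&=\mathbb 1[t\ge o_j]s^j_t+\big(\mathbb 1[t\in I_j]\nu_t\alpha_t+\mathbb 1[t\in I_{j+1}]\nu_t\beta_t\big)\mu_j,
\end{aligned}\tag{9}
$$

for $j\ge1$, with no input term in $z^L$. The output is $y_{t_j}=\mu_j\mu_j^\top s^j_{t_j}+v_{t_j}$, and $y_t=v_t$ at all other times. The cost is $\sum_j(z_T^j)^2+\sigma^2\sum_tu_t^2$, for a small $\sigma>0$.

Write $w_{-1}=x_0$. Each $w_t$ has nominal covariance $\operatorname{diag}(I_2,\sigma^2I)$, and each $v_t$ has nominal covariance $\sigma^2I$. The radius is $\rho$ for $w_{t-1}$ when $t$ lies in a window, and zero for all other terms.

The input $u_{t_j}$ tries to cancel $z^j$ using a measurement of $s^j$. Consecutive inputs face noise components that share a KL budget, so the adversary links them into a chain. The perturbation $a_0$ travels along this chain and shrinks by a factor of about $q$ per link. We choose the hidden vectors so that each round of designs exposes only one more link.

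### C. Optimality of the rate

**Theorem 6.** *For all $k,b\ge1$ and every $(k,b)$-method, there is a $c_\rho/(bk^2)$-regular instance of the form (9) on which*

$$
\mathcal A(\hat U)-\mathcal V\ge c_\rho\,\frac{q^{2k}}{b\,k^4}\,\mathcal V.
$$

In particular, subexponentially many parallel designs per round do not improve the exponent.

Let $K(\varepsilon,\gamma)$ be the least $k$ for which some $(k,1)$-method guarantees $\mathcal A(\hat U)\le(1+\varepsilon)\mathcal V$ on all $\gamma$-regular instances with radii at most $\rho$.

**Corollary 7.** *If $0<\varepsilon\le c_\rho$ and $0<\gamma\le c_\rho/\ln^2(1/\varepsilon)$, then*

$$
\left|K(\varepsilon,\gamma)-\frac{\ln(1/\varepsilon)}{2\ln(1/q)}\right|\le C_\rho\ln(1/\gamma).
$$

In this range, the leading constant is exact whenever $\ln(1/\gamma)=o(\ln(1/\varepsilon))$. For large radii it behaves as $\sqrt{\rho/8}$.

## VII. Examples

The table evaluates the constants. The last two columns are the error factors per design in Theorem 3 and in Theorems 5 and 6.

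| $\rho$ | $\kappa$ | Step threshold $2/\kappa$ | Damped, $1-1/\kappa$ | Optimal, $q^2$ |
|---|---|---|---|---|
| 0.01 | 1.296 | 1.543 | 0.229 | 0.0042 |
| $\rho_{\rm c}$ | 2 | 1 | 0.5 | 0.029 |
| 1 | 5.292 | 0.378 | 0.811 | 0.155 |
| 10 | 26.22 | 0.076 | 0.962 | 0.453 |

The first simulation in [1] uses radius 1. At that radius, the nominal design followed by 82 steps of (7) with $h=1/\kappa$ gives a relative duality gap below $10^{-6}$, for every plant and horizon. Euler steps for (4) longer than 0.378 can be unstable.

## VIII. Conclusions

For zero-mean KL ambiguity, a data-independent linear rate survives in discrete time, with a dependence on the radius that cannot be removed. The single number $\kappa$ fixes the step-size threshold, the critical radius, and the optimal deterministic rate on regular instances.

Two gaps remain. Without regularity, our bounds place the coefficient of $\ln(1/\varepsilon)$ between $1/(2\ln(1/q))$ and $\kappa$, and we do not determine it. The lower bound also does not cover randomized methods or methods restricted to time-invariant plants.

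## Appendix A: Auxiliary results

**Lemma 8.**

1. *If $x\ge0$ and $0\le y<1$, then $xy\le\varphi(x)+\varphi(-y)$.*
2. *Given $x_j\ge0$, define their aggregate $\bar x\ge0$ by $\varphi(\bar x)=\sum_j\varphi(x_j)$. Then $\sum_jx_j^2\le\bar x^2$, and $\sum_j\varphi(\lambda x_j)\le\varphi(\lambda\bar x)$ for $0<\lambda\le1$.*

*Proof.* Part 1 follows from $\varphi(x)+\varphi(-y)-xy=\varphi(x-y-xy)\ge0$.

For part 2, write $\varphi(x)=x^2\int_0^1u(1+ux)^{-1}du$. On $x>0$, this shows that $x^2/\varphi(x)$ increases and that $x\varphi'(x)/\varphi(x)=x^2/((1+x)\varphi(x))$ decreases. The latter fact implies that $\varphi(\lambda x)/\varphi(x)$ is nondecreasing. Since $x_j\le\bar x$, for $\bar x>0$ we obtain

$$
x_j^2\le\frac{\varphi(x_j)}{\varphi(\bar x)}\bar x^2,\qquad
\varphi(\lambda x_j)\le\frac{\varphi(x_j)}{\varphi(\bar x)}\varphi(\lambda\bar x).
$$

Sum over $j$. The case $\bar x=0$ is trivial. ∎

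**Lemma 9.** *Let $\theta_j\ge0$ and $e_j>-1$ satisfy*

$$
\sum_j\varphi(\theta_j)\le2\varphi(r),\qquad \sum_j\big(\theta_je_j+\varphi(e_j)\big)\le0.
$$

*Then $e_j<2r$ for all $j$, and $\sum_j\theta_je_j/(2r-e_j)\le0$.*

*Proof.* The claim is clear if no $e_j$ is positive, so assume one is. Let $\sum_+$ and $\sum_-$ denote sums over $e_j>0$ and $e_j<0$. Put

$$
X=\sum\nolimits_-\theta_j|e_j|,\qquad Y=\sum\nolimits_+\theta_je_j,\qquad S=X-Y.
$$

By hypothesis $S\ge\sum_j\varphi(e_j)>0$. Let $a=\max_je_j>0$ and $b=-\min_je_j\in(0,1)$.

Let $\theta_+$ and $\theta_-$ be the aggregates of the $\theta_j$ over the two index sets. Then $\varphi(\theta_+)+\varphi(\theta_-)\le2\varphi(r)$. Convexity gives $\theta_++\theta_-\le2r$ and $\theta_-<2r$.

By Lemma 8(1),

$$
\varphi(a)\le X-\sum\nolimits_-\varphi(e_j)\le\sum\nolimits_-\varphi(\theta_j)=\varphi(\theta_-).
$$

Hence $a\le\theta_-<2r$, which is the first claim.

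Take $\lambda=a/\theta_-\le1$. The two parts of Lemma 8 give

$$
\lambda X\le\sum\nolimits_-\big(\varphi(\lambda\theta_j)+\varphi(e_j)\big)\le\varphi(a)+\sum\nolimits_-\varphi(e_j)\le S.
$$

Thus $aX\le\theta_-S$.

Let $\bar a$ be the aggregate of the positive $e_j$. Cauchy-Schwarz and Lemma 8(2) give $Y\le\theta_+\bar a$. Lemma 8(1) gives $b\bar a\le\varphi(\bar a)+\varphi(-b)\le S$. Thus $bY\le\theta_+S$.

Together these yield $aX+bY\le2rS$, and therefore

$$
\sum_j\frac{\theta_je_j}{2r-e_j}\le\frac Y{2r-a}-\frac X{2r+b}=\frac{aX+bY-2rS}{(2r-a)(2r+b)}\le0. \qquad∎
$$

**Lemma 10.** *Fix a block with $0<\rho_i\le\rho$. Its best response (3) is a smooth function $\Sigma(M)$ of $M\ne0$. Its derivatives in a direction $N$ satisfy $\|\Sigma'\|\le C_\rho\delta$ and $\|\Sigma''\|\le C_\rho\delta^2$, where $\delta=\|N\|_F/\|M\|$.*

*Proof.* Let $F=M^\top M$, $P=F/\tau$ and $\ell=\ln\tau$. Then

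$$
\|F'\|_F\le2\delta\|F\|,\qquad \|F''\|_F\le2\delta^2\|F\|,\qquad
\Sigma'=\Sigma P'\Sigma,\qquad P'=(F'-\ell'F)/\tau.
$$

Differentiating the tight constraint gives $\operatorname{Tr}(P\Sigma')=0$, that is,

$$
\ell'\operatorname{Tr}(F^2\Sigma^2)=\operatorname{Tr}(F\Sigma^2F'). \tag{10}
$$

The trace on the left is at least $\|F\|_F^2>0$, so the implicit function theorem gives smoothness. Since $I\preceq\Sigma\preceq\kappa I$ and $\|F\|<\tau$, Cauchy-Schwarz bounds $|\ell'|$, $\|P'\|$ and $\|\Sigma'\|$ by $C_\rho\delta$.

The derivatives of the left and right traces in (10) are then bounded by $C_\rho\delta\|F\|_F^2$ and $C_\rho\delta^2\|F\|_F^2$, respectively. Hence $|\ell''|\le C_\rho\delta^2$. The last bound follows from

$$
P''=\big(F''-2\ell'F'+(\ell'^2-\ell'')F\big)/\tau,\qquad
\Sigma''=\Sigma P''\Sigma+2\Sigma P'\Sigma P'\Sigma. \qquad∎
$$

By (3), the worst-case cost of a block of radius $\rho$ with $F=\operatorname{diag}(x^2,y^2,0,\dots,0)$ is

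$$
g(x,y)=\max\{s_1x^2+s_2y^2:\ s_1,s_2\ge1,\ \varphi(s_1-1)+\varphi(s_2-1)\le2\rho\}.
$$

**Lemma 11.** *The function $g(x,y)-x^2-y^2$ is convex. Near $(1,1)$, $g$ is smooth and*

$$
g(1+x,1+y)=(1+r)\big[2+2(x+y)+x^2+y^2+r(x-y)^2\big]+O(|x|^3+|y|^3).
$$

*Proof.* The first function is a maximum of convex quadratics. Smoothness follows from Lemma 10, and the envelope theorem gives $\nabla g=2(s_1x,s_2y)$.

At $(1,1)$ we have $s_1=s_2=1+r$ and $1/\tau=r/(1+r)$. Along the direction $(1,1)$, the maximizer is constant. Along $(1,-1)$, symmetry gives $\tau'=0$, so $s_1'=-s_2'=2s_1^2/\tau=2r(1+r)$. The Hessian therefore has eigenvalues $2(1+r)$ and $2(1+r)\kappa$ in these two directions, which is the stated expansion. ∎

## Appendix B: Proofs of Section IV

### A. Proof of Theorem 1

The left inequality holds because $\Sigma\in\mathcal G$. For the right inequality, fix a block and drop its index. Let $M=M_i(U)$ and $N=N_i(U'-U)$. It suffices to prove, for every feasible $\tilde\Sigma$, that

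$$
\operatorname{Tr}\big((M+N)(\tilde\Sigma-\Sigma)(M+N)^\top\big)\le2r\operatorname{Tr}(N\Sigma N^\top). \tag{11}
$$

If $\rho_i=0$, the left side vanishes. If $M=0$, then $\Sigma=I$, and (11) follows from $\tilde\Sigma\preceq\kappa I$.

Otherwise, let $E=\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}-I$, with eigenvalues $e_j>-1$ and orthonormal eigenvectors $\psi_j$. Put $\theta_j=\psi_j^\top(\Sigma-I)\psi_j\ge0$. Jensen's inequality gives

$$
\sum_j\varphi(\theta_j)\le\operatorname{Tr}\varphi(\Sigma-I)=2\rho_i\le2\varphi(r).
$$

Since the constraint is tight at $\Sigma$,

$$
0\ge\operatorname{Tr}\varphi(\tilde\Sigma-I)-\operatorname{Tr}\varphi(\Sigma-I)
=\operatorname{Tr}(\Sigma E)-\ln\det(I+E)=\sum_j\big(\theta_je_j+\varphi(e_j)\big).
$$

So Lemma 9 applies.

Let $m_j=M\Sigma^{1/2}\psi_j$ and $n_j=N\Sigma^{1/2}\psi_j$. By (3), $M^\top M=\tau(I-\Sigma^{-1})$, so $\|m_j\|^2=\tau\theta_j$. The left side of (11) is $\sum_je_j\|m_j+n_j\|^2$. Since $e_j<2r$, completing the square gives

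$$
e_j\|m_j+n_j\|^2\le2r\|n_j\|^2+2r\tau\,\frac{\theta_je_j}{2r-e_j}.
$$

Summing over $j$ and using Lemma 9 proves (11). ∎

### B. Proof of Proposition 2

Let $\Sigma=\mathrm{BR}_2(U)$ and $U^+=U+h(\mathcal T(U)-U)$. By (2), $\Phi(U)=\|U-\mathcal T(U)\|_\Sigma^2$. Equations (2) and (5) give

$$
\mathcal A(U^+)\le\mathcal C(\Sigma)+\big[(1-h)^2+(\kappa-1)h^2\big]\Phi(U)=\mathcal A(U)-(1-\omega(h))\Phi(U). \tag{12}
$$

Taking $h=1/\kappa$ and using $\mathcal A(U^+)\ge\mathcal V$ yields $\Phi(U)\le\kappa(\mathcal A(U)-\mathcal V)$.

A minimizer $U^\star$ exists because $\mathcal A$ is continuous and dominates the coercive function $\mathcal J(\cdot,I)$. It satisfies $\Phi(U^\star)=0$. Hence $U^\star=\mathrm{BR}_1(\Sigma^\star)$, and the pair is a saddle point.

Now (2) reads $\mathcal J(U,\Sigma^\star)=\mathcal V+\|U-U^\star\|_\star^2$. Applying (5) at $U^\star$ gives the remaining inequalities in (6), and these imply uniqueness. ∎

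## Appendix C: Proofs of Section V

### A. Proof of Theorem 3

For $0<h<2/\kappa$, we have $1-1/\kappa\le\omega(h)<1$. Substituting $\Phi(U)\ge\mathcal A(U)-\mathcal V$ into (12) gives the contraction. The nominal policy satisfies $\mathcal A(U_0)\le\kappa\,\mathcal C(I)\le\kappa\mathcal V$. The bound on $\Phi(U_k)$ then follows from (6). ∎

### B. Linearization at the saddle point

Scaling the cost leaves both best responses unchanged, so we may normalize $\mathcal V=1$.

**Lemma 12.** *On a $\gamma$-regular instance with $\mathcal V=1$, the Hessian of $\mathcal A$ at $U^\star$, relative to $\langle\cdot,\cdot\rangle_\star$, is $2(I+\mathsf K)$. The operator $\mathsf K$ is self-adjoint with spectrum in $[0,2r]$. If $\|D\|_\star\le\sqrt\gamma/2$, then*

$$
\|\mathcal T(U^\star+D)-U^\star+\mathsf KD\|_\star\le C_\rho\|D\|_\star^2/\gamma.
$$

*Proof.* Let $\Sigma=\mathrm{BR}_2(U^\star+D)$ and $\Delta_i=\Sigma_i-\Sigma_i^\star$. On the segment from $U^\star$ to $U^\star+D$, every block with $\rho_i>0$ has $\|M_i\|\ge\sqrt\gamma/2$. Let $\Delta_i^{(1)}(D)$ be the first-order term of $\Delta_i$. Lemma 10 gives

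$$
\|\Delta_i\|\le C_\rho\|D\|_\star/\sqrt\gamma,\qquad
\|\Delta_i-\Delta_i^{(1)}(D)\|\le C_\rho\|D\|_\star^2/\gamma.
$$

Define $\mathsf K$ by

$$
\langle\mathsf KD,D'\rangle_\star=\sum_i\operatorname{Tr}\big(M_i(U^\star)\Delta_i^{(1)}(D)N_i(D')^\top\big).
$$

By (5), $\mathcal A$ and $\mathcal J(\cdot,\mathrm{BR}_2(U))$ have the same derivative at $U$. Differentiating once more shows that the Hessian at $U^\star$ is $2(I+\mathsf K)$. Thus $\mathsf K$ is self-adjoint, and (6) bounds its spectrum.

Put $Z=\mathcal T(U^\star+D)-U^\star$. Subtracting the optimality conditions for $\mathrm{BR}_1(\Sigma)$ and $\mathrm{BR}_1(\Sigma^\star)$ gives, for all $D'$,

$$
\langle Z,D'\rangle_\Sigma=-\sum_i\operatorname{Tr}\big(M_i(U^\star)\Delta_iN_i(D')^\top\big).
$$

We have $\sum_i\|M_i(U^\star)\|_F^2\le1$, and the norms for $I$, $\Sigma$ and $\Sigma^\star$ agree within a factor $\sqrt\kappa$. Taking $D'=Z$ therefore gives $\|Z\|_\star\le C_\rho\|D\|_\star/\sqrt\gamma$.

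Now replace $\Sigma$ by $\Sigma^\star$ on the left, and $\Delta_i$ by $\Delta_i^{(1)}(D)$ on the right. Each change is at most $C_\rho\|D\|_\star^2\|D'\|_\star/\gamma$, which proves the claim. ∎

### C. Proof of Proposition 4

The three blocks are

$$
F_{x_0}=(I+U)^\top(I+U)+\sigma^2U^\top U,\qquad F_{v_0}=(1+\sigma^2)U^\top U,\qquad F_{w_0}=I.
$$

At the nominal policy $U=-I/(2+2\sigma^2)$, each is a positive multiple of $I_2$. The adversary therefore responds with $(1+r)I$ in every block. A common scaling of all covariances does not change the LQG policy, so the nominal policy is $U^\star$.

Let $D=\operatorname{diag}(1,-1)$. At $\sigma=0$ we have $\|D\|_\star^2=4(1+r)$, and Lemma 11 gives

$$
\mathcal A(U^\star+xD)-\mathcal A(U^\star)=\tfrac12\big[g(1+2x,1-2x)-g(1,1)\big]=4(1+r)\kappa x^2+O(|x|^3).
$$

The function $\mathcal A$ is jointly smooth in $(U,\sigma)$ near $(-I/2,0)$. Hence the largest eigenvalue $\lambda_\sigma$ of $\mathsf K$ tends to $\kappa-1$ as $\sigma\to0$. This proves part 1.

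The Jacobian of (7) has the eigenvalue $1-h(1+\lambda_\sigma)$, which tends to $1-h\kappa<-1$.

The Jacobian of the Euler scheme is $(1-h)I+h\mathsf B$, where $\mathsf B$ is the Jacobian of $(U,\Sigma)\mapsto(\mathrm{BR}_1(\Sigma),\mathrm{BR}_2(U))$. The matrix $\mathsf B^2$ is block diagonal with policy block $-\mathsf K$. So the Euler Jacobian has eigenvalues $1-h\pm\mathrm ih\sqrt{\lambda_\sigma}$. Their squared modulus tends to $\omega(h)>1$. ∎

### D. Proof of Theorem 5

Normalize $\mathcal V=1$ and put $D_k=U_k-U^\star$. By Theorem 3 and (6), the start-up phase ensures $\|D_0\|_\star\le c_1\gamma$, for any prescribed $c_1>0$ depending only on $\rho$.

Since $(1-q)^2=2q/r$, iteration (8) reads

$$
D_{k+1}=2q\,\mathsf GD_k-q^2D_{k-1}+E_k,\qquad \mathsf G=I-\mathsf K/r.
$$

The operator $\mathsf G$ is self-adjoint with spectrum in $[-1,1]$. By Lemma 12, $\|E_k\|_\star\le C_\rho\|D_k\|_\star^2/\gamma$ whenever $\|D_k\|_\star\le\sqrt\gamma/2$.

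Define $P_{-1}=0$, $P_0=I$ and $P_{j+1}=2q\mathsf GP_j-q^2P_{j-1}$. Then $q^{-j}P_j$ is the $j$-th Chebyshev polynomial of the second kind evaluated at $\mathsf G$. Hence $\|P_j\|_\star\le(j+1)q^j$. Moreover,

$$
D_k=(P_k-q^2P_{k-1})D_0+\sum_{j<k}P_{k-1-j}E_j.
$$

We prove by induction that $\|D_k\|_\star\le3(k+1)q^k\|D_0\|_\star$. For small $c_1$, this bound keeps the iterates within the range of Lemma 12. If it holds at all indices below $k$, then

$$
\|D_k\|_\star\le(k+1)q^k\|D_0\|_\star\Big[2+9C_\rho c_1\sum_{j\ge0}(j+1)^2q^{j-1}\Big].
$$

The bracket is at most 3 for small $c_1$. Finally, (6) gives $\Phi(U_k)\le\kappa^2\|D_k\|_\star^2$. ∎

## Appendix D: Proofs of Section VI

### A. Proof of Theorem 6

*First part: Structure of the instance.* The pair $(\alpha_t,\beta_t)$ consists of the first two entries of $w_{t-1}$. Let $Z_j$ be the value of $z_T^j$ under zero input. Define

$$
\bar\alpha_j=\sum_{t\in I_j}\nu_t\alpha_t,\qquad
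\bar\beta_j=\sum_{t\in I_j}\nu_t\beta_t,\qquad
Y_j=\mu_j^\top s^j_{t_j}=\bar\alpha_j+\bar\beta_{j+1}+\mu_j^\top\Gamma_j,
$$

where $\Gamma_j$ is the additive noise accumulated directly in $s^j$.

For $j\ge1$, neither $Z_j$ nor $\Gamma_j$ involves a hidden parameter. The variable $Z_j$ depends only on the $w_{t-1}$ with $t\ge o_j$. The variable $Y_i$ depends only on those with $t\le t_i$. Since $t_{j-2}=o_j-1$, the variable $Z_j$ is independent of $Y_1,\dots,Y_{j-2}$. It is also independent of $\bar\alpha_{j-1}$ and of the measurement noise.

The outputs do not depend on the inputs, and $y_{t_j}=\mu_jY_j+v_{t_j}$. The cost is

$$
Z_0^2+Z_L^2+\sum_{j=1}^{L-1}(Z_j+u_{t_j})^2+\sigma^2\sum_tu_t^2.
$$

Hence, for Gaussian noise with any submitted covariance, the LQG policy is

$$
u_{t_j}=-\frac{\mathbb E[Z_j\mid y_0,\dots,y_{t_j}]}{1+\sigma^2},\qquad u_t=0\ \text{at all other times}. \tag{13}
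$$

*Second part: Choice of the hidden vectors.* Fix $\nu^1$ at the outset. When the designs of round $l$ have been submitted, choose $\nu^{l+1}$ and $\mu_l$ as follows. Under every covariance submitted so far, require

$$
\begin{gathered}
\operatorname{Cov}(Z_{l+1},\bar\alpha_{l+1})=\operatorname{Cov}(Z_{l+1},\bar\beta_{l+1})=\operatorname{Cov}(Z_l,\bar\beta_{l+1})=0,\\
\operatorname{Cov}(Z_l,\mu_l^\top\Gamma_l)=\operatorname{Cov}(Z_{l+1},\mu_l^\top\Gamma_l)=0.
\end{gathered}\tag{14}
$$

For every policy $U$ evaluated so far, require

$$
U_{t,t_l}\,\mu_l=0\quad\text{for all }t, \tag{15}
$$

where $U_{t,t'}\in\mathbb R^{1\times p}$ is the gain from $y_{t'}$ to $u_t$. When $\hat U$ is announced, make the same choice for $l=k+1$, counting $\hat U$ among the evaluated policies.

These conditions are homogeneous and linear. Including the zero-sum condition, there are at most $3kb+1<d$ equations on $\nu^{l+1}$. There are fewer than $p$ equations on $\mu_l$. So unit solutions exist.

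We must check that each answer is determined by the vectors already fixed, whatever the later choices satisfying (14) and (15).

Consider a design in round $l$, and let $l<j<L$. Conditions (14) at stages $j-1$ and $j$, together with the first part, give

$$
\operatorname{Cov}(Z_j,Y_j)=\operatorname{Cov}(Z_j,Y_{j-1})=0.
$$

So $Z_j$ is uncorrelated with every output up to time $t_j$, and (13) gives $u_{t_j}=0$. For $j\le l$, formula (13) involves only $\nu^1,\dots,\nu^{l+1}$ and $\mu_1,\dots,\mu_l$.

Next consider an evaluation made after exactly $l\ge0$ rounds. By (15), the inputs of that policy do not depend on $Y_j$ for $j>l$. Its cost, as a quadratic form in the noise, involves only the vectors already fixed.

All answers are therefore correct for the final instance, and

$$
\hat U_{t_{k+1},t_{k+1}}\,\mu_{k+1}=0. \tag{16}
$$

*Third part: Reduction to a chain.* For $a=(a_0,\dots,a_L)$, define

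$$
f(a)=\sum_{j=1}^L\sum_{t\in I_j}g(1+a_j\nu_t,\,1+a_{j-1}\nu_t).
$$

Let $a^\star$ minimize $f$ subject to $a_0=c_0/L$ and $a_L=0$. We have $\sum_{t\in I_j}(1+x\nu_t)^2=d+x^2$. By the convexity statement in Lemma 11, every $a$ with these end values satisfies

$$
f(a)\ge f(a^\star)+2\sum_{j=1}^{L-1}(a_j-a_j^\star)^2. \tag{17}
$$

For a policy $U$, let $a(U)$ have these end values and interior entries $a_j(U)=U_{t_j,t_j}\mu_j$. For $t\in I_j$, the coefficient of $\alpha_t$ in $z_T^j$ is $1+a_j(U)\nu_t$. The coefficient of $\beta_t$ in $z_T^{j-1}$ is $1+a_{j-1}(U)\nu_t$. Restricting the adversary to diagonal covariances and discarding the other nonnegative contributions gives

$$
\mathcal A(U)\ge f(a(U)). \tag{18}
$$

Conversely, take the policy $u_{t_j}=a_j^\star\mu_j^\top y_{t_j}$, with all other inputs zero. As $\sigma\to0$, the matrix $F_i$ of $w_{t-1}$ for $t\in I_j$ tends to

$$
\operatorname{diag}\big((1+a_j^\star\nu_t)^2,\ (1+a_{j-1}^\star\nu_t)^2,\ 0,\dots,0\big).
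$$

All other $F_i$ tend to zero. By (17), $a^\star$ is bounded uniformly over the hidden unit vectors, so this convergence is uniform in them. Hence

$$
\mathcal V\le f(a^\star)+\epsilon_\sigma,\qquad \epsilon_\sigma\to0\ \text{as }\sigma\to0, \tag{19}
$$

with $\epsilon_\sigma$ independent of the hidden vectors. In particular, $\sigma$ can be fixed before the method starts.

*Fourth part: Decay along the chain.* Regard $f$ as a function of all $L+1$ variables. The zero sums give $\nabla f(0)=0$, so $0$ minimizes the convex function $f$.

The Hessian of $f$ is tridiagonal. By Lemma 11, the nonzero entries of its interior rows at $0$ are

$$
2(1+r)\,(-r,\ 2+2r,\ -r).
$$

For $\|a\|_\infty\le c_\rho$, each Hessian entry differs from its value at $0$ by at most $C_\rho\|a\|_\infty$. This uses $|\nu_t|\le1$ and $\sum_{t\in I_j}\nu_t^2=1$.

For small $c_0$, (17) now gives

$$
2\sum_{j=1}^{L-1}(a_j^\star)^2\le f(a_0,0,\dots,0)-f(0)\le C_\rho a_0^2. \tag{20}
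$$

The interior partial derivatives of $f$ vanish at both $0$ and $a^\star$. Integrate the Hessian between these points, and use $(2+2r)/r=q+q^{-1}$. For $1\le j<L$, this yields

$$
a_{j-1}^\star=(q+q^{-1}+\delta_j)\,a_j^\star-(1+\delta_j')\,a_{j+1}^\star,\qquad |\delta_j|,|\delta_j'|\le C_\rho a_0.
$$

Without the perturbations, the map $(a_j,a_{j+1})\mapsto(a_{j-1},a_j)$ has the distinct eigenvalues $q$ and $q^{-1}$. Its operator norm is therefore $q^{-1}$ in a suitable norm depending only on $\rho$. Multiplying the $L-1$ perturbed maps and using $a_L^\star=0$ gives

$$
a_0\le C_\rho\,q^{-(L-1)}(1+C_\rho a_0)^{L-1}\,|a_{L-1}^\star|.
$$

Since $a_0=c_0/L$ and $L=k+2$,

$$
|a_{k+1}^\star|\ge c_\rho\,q^k/k. \tag{21}
$$

*Fifth part: Conclusion.* By (16), $a_{k+1}(\hat U)=0$. For sufficiently small $\sigma$, (17)–(19) and (21) give

$$
\mathcal A(\hat U)-\mathcal V\ge2(a_{k+1}^\star)^2-\epsilon_\sigma\ge c_\rho\,q^{2k}/k^2.
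$$

Also $\mathcal V\le f(a_0,0,\dots,0)+1\le C_\rho Ld\le C_\rho bk^2$. This proves the error bound.

Finally, (18) and (19) give $f(a(U^\star))\le f(a^\star)+\epsilon_\sigma$. By (17) and (20), $\|a(U^\star)\|_\infty\le1/2$ when $c_0$ and $\sigma$ are small. In every block of positive radius, the first diagonal entry of $F_i(U^\star)$ is then at least $1/4$. The instance is thus $c_\rho/(bk^2)$-regular. ∎

### B. Proof of Corollary 7

Let $k^\star=\ln(1/\varepsilon)/(2\ln(1/q))$.

The scheme of Theorem 5 uses one design and one evaluation per step. Including its start-up phase, it reaches accuracy $\varepsilon$ within $k^\star+C_\rho\ln k^\star+C_\rho\ln(1/\gamma)$ designs.

For the converse, apply Theorem 6 with $b=1$ and $k=\lfloor k^\star-C_\rho\ln k^\star\rfloor$, which is at least 1 for small $\varepsilon$. For a sufficiently large constant, the resulting relative error exceeds $\varepsilon$. The instance is $c_\rho/k^2$-regular, and hence $\gamma$-regular by the assumption on $\gamma$. Methods with fewer rounds are covered by adding idle rounds.

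The same assumption on $\gamma$ gives $\ln k^\star\le C_\rho\ln(1/\gamma)$, which completes both bounds. ∎
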